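# Universal priors for Boolean securities in a distributed information market

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the noiseless $N$-player information market with truthful, myopic bids. A common prior of full support is *universal* if the clearing price of every Boolean security converges to its payoff in every state. We show that there is a universal prior with independent private bits whose biases are rational numbers of $O(N^5)$ digits. If the first $r\le N$ prices must determine the payoff, the least number of digits for an independent prior lies between $2^{N/r}/(2N)$ and $N^{O(1)}(11r)^{N/r}$. If the bits may be correlated and $N$ is large, one price suffices under a prior that takes only two values.

*Keywords:* Distributed information market; Common prior; Isolation lemma

## 1. Introduction

Agents with a common prior cannot disagree about posteriors that are common knowledge [1]. Repeated announcement of posteriors leads to such agreement [2], and so does repeated announcement of a suitable aggregate such as a price [3, 4]. The agreed value may nevertheless differ from the one that the agents would reach by pooling their information.

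Feigenbaum et al. studied this difference in a market where each of $N$ players holds one bit and a security pays a Boolean function of the bits [5]. They found that the securities priced correctly under every prior are the weighted threshold functions. Ueda showed that a well-chosen prior can serve a whole class of other securities [6]. In particular, independent bits with a common nonzero bias serve all parity securities. He left open the problem of finding priors for securities that are neither parities nor totally symmetric.

Here we ask how simple a prior can be if it has to serve *all* securities at once. We measure simplicity by the number of digits needed to state the prior. A generic prior works, by a familiar argument. However, it has to avoid coincidences for each of the $2^{2^N}$ securities, and for independent bits that argument uses about $2^N$ digits per player.

We prove that $O(N^5)$ digits per player suffice. We also prove that short independent priors are necessarily slow. If the first $r$ prices must determine the payoff, the binary logarithm of the least number of digits lies between $N/r$ and $(N/r)\log_2(11r)$, up to $O(\log N)$. This cost is due to independence. For large $N$, a correlated prior with only two values makes the first price determine every payoff.

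Section 2 defines the market and universal priors, and Section 3 recalls earlier results. Section 4 treats correlated priors. Section 5 gives the short independent prior, and Section 6 proves the trade-off between digits and rounds. Section 7 discusses what remains open.

## 2. Model

Let $N\ge2$. A state is a vector $x\in\{0,1\}^N$, and player $i$ observes $x_i$. A security is a function $g:\{0,1\}^N\to\{0,1\}$. The security and the prior $\mathcal P$ are common knowledge. Unless stated otherwise, every state has positive probability.

For a nonempty set $X$ of states, $E_X$ denotes expectation conditional on $X$. Put $X_i^a=\{x\in X:x_i=a\}$. We say that $i$ *varies* on $X$ if $X_i^0$ and $X_i^1$ are both nonempty. In that case we put
$$\gamma_i(X)=E_{X_i^1}\,g-E_{X_i^0}\,g,$$
and otherwise $\gamma_i(X)=0$.

Each player bids her conditional expectation of $g$, and the exact average of the bids is announced. Starting from $S^0(x)=\{0,1\}^N$, the prices and the public information are given by
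$$c_{t+1}(x)=\frac1N\sum_{i=1}^N E_{S^t(x)_i^{x_i}}\,g,\qquad S^{t+1}(x)=\{y\in S^t(x):c_{t+1}(y)=c_{t+1}(x)\}.$$
Writing $S=S^t(x)$, we have
$$S^{t+1}(x)=\Big\{y\in S:\sum_i\gamma_i(S)(y_i-x_i)=0\Big\}.\tag{1}$$

A *section* is a nonempty intersection of $\{0,1\}^N$ with an affine subspace. Its dimension is that of its affine hull. By (1), every $S^t(x)$ is a section, as observed in [5]. A section is determined by $N+1$ of its points, with repetitions allowed, so there are at most $2^{N(N+1)}$ sections. The dimension of $S^t(x)$ falls at every step until the sequence becomes constant, which happens by time $N$.

We call $\mathcal P$ **$r$-universal** if, for every security $g$ and every state $x$, the function $g$ is constant on $S^r(x)$. Then $c_t=g$ for all $t>r$. Conversely, suppose that $c_r(x)=g(x)$ and $y\in S^r(x)$. Every bid contributing to $c_r(y)$ equals $g(x)\in\{0,1\}$, so $g(y)=g(x)$. Hence all prices converge to the true payoffs exactly when $\mathcal P$ is $N$-universal. In this case we call it **universal**.

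An independent prior is specified by its odds $\lambda\in(0,\infty)^N$, with $\mathcal P(x)\propto\lambda^x=\prod_i\lambda_i^{x_i}$. For such a prior,
$$E_X\,g=\frac{A_X}{W_X},\qquad W_X=\sum_{x\in X}\lambda^x,\qquad A_X=\sum_{x\in X}g(x)\lambda^x .$$
The prior *has $B$ digits* if each $p_i=\lambda_i/(1+\lambda_i)$ is rational with denominator at most $2^B$. We write $B(N,r)$ for the least integer $B$ such that some $r$-universal independent prior has $B$ digits.

## 3. Previous studies

The first result fixes the security and lets the prior vary.

**Theorem 1** (Feigenbaum et al. [5]). *The price converges to the payoff for every prior, not necessarily of full support, and every state in its support if and only if $g$ is a weighted threshold function.*

The second concerns priors suited to a class of securities. The *uniformly biased* prior has $\lambda_i=e^{2h}$ for all $i$.

**Theorem 2** (Ueda [6]). *We have $c_2=g$ in each of the following cases.*

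1. *The security is the parity of a set of bits or its negation, and the prior is uniformly biased with $h\ne0$.*
2. *The security and the prior are invariant under all permutations of the players, and $\operatorname{Cov}(g,x_1)\ne0$.*

No permutation-invariant prior is universal when $N\ge4$. To see this, take $g=x_1x_2\vee x_3x_4$. The permutations of the first four players that preserve $g$ act transitively on them. By induction and (1), these permutations preserve every $S^t(x)$, and $\gamma_1=\dots=\gamma_4$ on it. So the states $11000\cdots0$ and $10100\cdots0$ are never separated.

Generic revelation of information goes back to Radner [7] and to [2]. Generic product distributions are used similarly in learning theory to expose relevant variables [8]. In our model the argument gives
$$B(N,1)\le2^N+O(N).\tag{2}$$
Indeed, let $G(p)$ be the multilinear extension of $g$. Then $N(c_1(y)-c_1(x))$ is the derivative of $G$ at $p$ in the direction $y-x$. If $g(x)\ne g(y)$, this is a nonzero polynomial in $p$. The product of all these polynomials has degree less than $d=N2^{2^N+2N}$. It is therefore nonzero at some point of $\{1/(d+1),\dots,d/(d+1)\}^N$.

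To improve on (2) we use the isolation lemma. A vector $e$ *isolates* $X$ if $e\cdot x$ has a unique maximizer on $X$.

**Theorem 3** (Mulmuley, Vazirani and Vazirani [9]). *For every nonempty $X\subseteq\{0,1\}^N$, a uniformly random $e\in\{1,\dots,2N\}^N$ isolates $X$ with probability at least $1/2$.*

By a union bound, some list $\mathcal E$ of $N^2+N+1$ such vectors contains an isolating vector for every section. We fix such a list. This way of isolating many sets at once is standard; see [10].

## 4. Correlated prior

We begin with priors that need not be independent.

**Proposition 1.** *For all sufficiently large $N$, there is a $1$-universal prior proportional to a function with values in $\{1,2\}$.*

*Proof.* We arrange that the $2N$ events $\{x_i=a\}$ have distinct prime weights.

Put $n=2^{N-1}$ and divide $[9n/8,5n/4]$ into $N$ equal intervals. By the prime number theorem, one of them contains $\Omega(n/N^2)$ primes. These form $\Omega(n^2/N^4)$ pairs, with at most $n$ possible sums. For large $N$, some $N$ pairs therefore have the same sum. We obtain $2N$ distinct primes $M\pm k_i$ with $0<k_i\le n/(8N)$. The integer $m=M-n$ satisfies $\sum_ik_i\le m\le n/4$.

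Choose $m$ disjoint pairs of states. For each $i$, let $k_i$ of the pairs consist of two states that have $x_i=1$ and differ in every other coordinate. Let the remaining pairs be antipodal. A greedy choice succeeds, because each type offers at least $n/2$ disjoint pairs and fewer than $n/2$ states have been used before any step.

Give the chosen states weight $2$ and all others weight $1$. Then $\{x_i=1\}$ has weight $M+k_i$, and $\{x_i=0\}$ has weight $M-k_i$.

Suppose that $x\ne y$ and $c_1(x)=c_1(y)$. With $C=\{0,1\}^N$, this says
$$\sum_{i:\,x_i\ne y_i}\big(E_{C_i^{x_i}}\,g-E_{C_i^{y_i}}\,g\big)=0 .$$
The expectations are fractions with distinct prime denominators, so each of them must be an integer. Thus $g$ is constant on each conditioning event that occurs. Every summand then equals $g(x)-g(y)$, and so $g(x)=g(y)$. ∎

## 5. Independent prior

The next result replaces the exponential bound (2) by a polynomial one, when any number of rounds is allowed.

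**Proposition 2.** *There is a universal independent prior with $O(N^5)$ digits.*

A market can stall only if the odds satisfy certain polynomial equations. We use Chinese remaindering to transfer these equations to a short list of test priors, one of which violates them. The list plays the role of a hitting set in polynomial identity testing [11].

**Lemma 1.** *Let $\mu^1,\dots,\mu^m$ be vectors of positive rationals with numerators and denominators at most $2^\beta$, and let $\beta,D,H\ge1$. There is an independent prior, with odds $\lambda^*$ and*
$$O\big(m(ND\beta+\log H+\log m)\big)$$
*digits, that has the following property. Let $Q$ be an integer polynomial of degree at most $D$ in each variable, whose coefficients have absolute sum at most $H$. If $Q(\lambda^*)=0$, then $Q(\mu^j)=0$ for all $j$.*

*Proof.* Put $K=H2^{ND\beta}$, and let $q_1,\dots,q_m$ be the first $m$ primes above $K$. Each has $O(\log(K+m))$ digits, and none divides a denominator. Choose positive integers $\lambda_i^*\le\prod_jq_j$ with $\lambda_i^*\equiv\mu_i^j\pmod{q_j}$ for all $j$.

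Multiplying $Q(\mu^j)$ by the $D$th powers of the $N$ denominators gives an integer of absolute value at most $K$. If $Q(\lambda^*)=0$, this integer is divisible by $q_j$, so it is zero. ∎

The second lemma is where we use that $g$ is Boolean.

**Lemma 2.** *Suppose that $g$ is not constant on $X$. Let $x^*\in X$, let $\eta=\mathcal P(x\ne x^*\mid X)$, and let $\omega_i>0$ for each $i$ that varies on $X$. If $\eta/(1-\eta)<\min_i\omega_i/\sum_i\omega_i$, then*
$$\sum_i\omega_i(1-2x_i^*)\gamma_i(X)\ne0 .$$

*Proof.* Condition on $X$ throughout. Replacing $g$ by $1-g$ if necessary, assume $g(x^*)=0$. Put $\delta=\mathcal P(g=1)>0$. We have
$$(1-2x_i^*)\gamma_i(X)=E[g\mid x_i\ne x_i^*]-E[g\mid x_i=x_i^*]\ge\frac{\mathcal P(g=1,\ x_i\ne x_i^*)}{\eta}-\frac{\delta}{1-\eta}.$$
Every state with $g=1$ differs from $x^*$ in some coordinate. The weighted sum is therefore at least
$$\delta\Big(\frac{\min_i\omega_i}{\eta}-\frac{\sum_i\omega_i}{1-\eta}\Big)>0.\qquad∎$$

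*Proof of Proposition 2.* Apply Lemma 1 to the vectors $(4^{Ne_i})_i$ for $e\in\mathcal E$, with $\beta=4N^2$, $D=2$ and $H=2\cdot4^N$. The resulting prior has $O(N^5)$ digits.

Fix $g$ and a state, and let $S$ be the final public information set. By (1), $\sum_i\gamma_i(S)x_i$ is constant on $S$. Hence
$$0=\operatorname{Cov}\Big(g,\sum_i\gamma_i(S)x_i\ \Big|\ S\Big)=\sum_i\gamma_i(S)^2\operatorname{Var}(x_i\mid S).$$
So all $\gamma_i(S)$ vanish at $\lambda^*$. Their numerators $A_{S_i^1}W_{S_i^0}-A_{S_i^0}W_{S_i^1}$ satisfy the bounds of Lemma 1. Thus all $\gamma_i(S)$ vanish at every test prior.

Take $e\in\mathcal E$ that isolates $S$, with maximizer $x^*$. At the corresponding test prior,
$$\eta/(1-\eta)\le2^N/4^N<1/N.$$
Lemma 2 with $\omega_i=1$ shows that $g$ is constant on $S$. ∎

The prior can be placed near any uniformly biased one. In Lemma 1, put $M=\prod_jq_j$ and use odds $a_i/d$ with $d\equiv1$ and $a_i\equiv\lambda_i^*\pmod M$. The proof is unchanged. For $0<\delta<1$, taking $d$ of order $M/\delta$ brings all odds within $\delta$ of $e^{2h}$, at a cost of $O(1+|h|+\log(1/\delta))$ further digits.

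## 6. Number of rounds

We now state the main result.

**Proposition 3.** *There is an absolute constant $C$ such that, for $N\ge2$ and $1\le r\le N$,*
$$\frac{2^{N/r}}{2N}\le B(N,r)\le N^C(11r)^{N/r}.$$

In particular, for $r=r(N)$ we have $B(N,r)=2^{o(N)}$ if and only if $r\to\infty$. Under any independent prior with polynomially many digits, some security needs $\Omega(N/\log N)$ rounds or is never priced correctly. Together with (2), the lower bound also gives $B(N,1)=2^{N+O(\log N)}$.

Throughout this section we put $k=\lfloor(N-1)/r\rfloor$, so that $N/r-1\le k\le N/r$.

### 6.1. Lower bound

The bound is trivial if $k=0$. Otherwise it suffices to show that a prior with $B<2^k/k$ digits is not $r$-universal.

Choose $r$ disjoint groups of $k$ players, none containing player $N$. Within one group there are $2^{2^k}$ events, and their probabilities take at most $2^{Bk}+1<2^{2^k}$ values. So two distinct events have the same probability. Removing their intersection gives disjoint nonempty events $D_t,D_t'$ of equal probability that depend only on group $t$.

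Define $g_{r+1}=x_N$ and, for $t=r,\dots,1$,
$$g_t=\mathbb I_{D_t}\,g_{t+1}+\mathbb I_{D_t'}\,(1-g_{t+1}).$$
Take $g=g_1$. The average of $g_t$ over group $t$ is the constant $\mathcal P(D_t)$. Once the groups before $t$ are fixed, $g$ is a constant, $g_t$ or $1-g_t$. So the average of $g$ over group $t$ depends only on the earlier groups.

We claim that $c_t$ depends only on the first $t$ groups, for $t\le r$. Suppose that this holds for the earlier prices. Conditional on those prices, the bits outside the first $t-1$ groups keep their prior law and are independent of those groups. Averaging over group $t$ shows that the next bid of a player outside the first $t$ groups does not depend on her own bit. This proves the claim.

Thus $S^r(x)$ is invariant under flipping $x_N$. On $D_1\cap\dots\cap D_r$ this flip changes $g$, so the prior is not $r$-universal. ∎

### 6.2. Factors of a set of states

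For the upper bound we construct a prior under which every price either determines the payoff or lowers the dimension by more than $k$. This requires some facts about product decompositions.

Let $X$ be a nonempty set of binary vectors. A set $Y$ of coordinates *splits* $X$ if $X=X|_Y\times X|_{Y^c}$. The splitting sets are closed under complement and intersection. Their atoms are the individual constant coordinates and certain sets of varying coordinates, which we call *blocks*.

A *factor* of $X$ is a block $Y$ together with the set $X|_Y$. Apart from its constant coordinates, $X$ is the product of its factors. Each factor is *indecomposable*, meaning that all its coordinates form a single block.

In this subsection $T$ is indecomposable and $|T|\ge3$. A *half* is a subset of the form $T_i^a$, and complements are taken in $T$. Several coordinates may define the same half. For a factor $R$ of some half, let $I(R)$ be the set of halves that have $R$ as a factor.

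**Lemma 3.**

1. *If $F,G\in I(R)$ and $G\not\subseteq F$, then $F^c$ has a block that strictly contains the block of $R$.*
2. *There is a half $F_*$ that has exactly one factor, shares this factor with no other half, and meets every half except $F_*^c$.*

*Proof.* We use two observations.

(a) Suppose that $F,G$ are halves and $F\cap G$ has a factor $R$ with block $Y$. Every set that splits $F$ also splits $F\cap G$, so $Y$ lies in a block of $F$. If this block equals $Y$, its factor is $R$, because the coordinate defining $G$ lies outside $Y$.

(b) Complementary halves have no common factor. Otherwise its block would split $T$, although it omits the coordinate defining the two halves.

For part 1, the coordinate defining $F$ lies outside the block of $R$. Hence the nonempty set $G\cap F^c$ has the factor $R$. Now apply (a) to $F^c$, and then (b).

For part 2, choose among all factors of all halves a factor $R$ whose block $Y$ is largest. Let $F_*\in I(R)$. Suppose that some $i\notin Y$ varied on $F_*$. Then $F_*\cap T_i^0$ and $F_*\cap T_i^1$ would both have the factor $R$. By (a) and maximality, so would $T_i^0$ and $T_i^1$, contrary to (b). Thus $R$ is the only factor of $F_*$.

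The same argument applies to every member of $I(R)$, so all members have $|R|$ points. Two distinct members would not be nested, and part 1 would contradict maximality. Hence $I(R)=\{F_*\}$. Finally, if a half $G$ misses $F_*$, then $G^c\cap F_*=F_*$. By (a) and maximality, $G^c\in I(R)$, so $G^c=F_*$. ∎

For $j$ varying on $X$, put
$$\rho_j(X)=\lambda_jW_{X_j^0}/W_{X_j^1}.$$
This function does not involve $\lambda_j$, and it depends only on the factor of $X$ containing $j$.

Fix a nonzero real number $\alpha_F$ for each half $F$. We call a vector of odds *generic for $(T,\alpha)$* if it satisfies the following conditions.

- **(G1)** $\rho_j(X)-\rho_j(X')\ne0$ whenever each of $X,X'$ is a half or $T$, the coordinate $j$ varies on both, and their factors containing $j$ differ.
- **(G2)** $\sum_{F\in I(R)}\alpha_F/W_F\ne0$ for every factor $R$ of a half.

**Lemma 4.** *None of the expressions in (G1) and (G2) vanishes identically.*

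*Proof.* Let $R$ be the factor of $X$ containing $j$. The multilinear polynomial $W_R$ is irreducible, since a nontrivial factorization would use disjoint sets of variables and would split $R$. Write $W_R=Q_0+\lambda_jQ_1$. Then $Q_0,Q_1$ are coprime and $\rho_j(X)=Q_0/Q_1$. So $\rho_j(X)$ determines $R$. This settles (G1).

For (G2), we show that the functions $1/W_F$ for distinct sets $F$ are linearly independent. Suppose not, and take a relation with the fewest terms. As polynomials in $\lambda_j$ over the field of rational functions in the other variables, the $W_F$ have degree at most one. Reciprocals of pairwise nonproportional polynomials of this kind are linearly independent. By minimality, all the $W_F$ in the relation are proportional over that field.

This holds for every $j$, so their ratios are constant and the sets $F$ coincide. A relation with one term is impossible. ∎

The next lemma is the main step. On an indecomposable set with at least three points, one relation that survives changes to any four odds forces all the $\gamma_j$ to vanish.

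**Lemma 5.** *Let $f,f':T\to\mathbb R$, and let $\lambda^0$ be generic for $(T,\alpha)$. Suppose that*
$$\sum_F\alpha_FE_Ff+E_Tf'=0\tag{3}$$
*at all odds that differ from $\lambda^0$ in at most four coordinates. Then, at $\lambda^0$, we have $E_Ff=E_Tf$ for every half $F$.*

*Proof.* In this proof $A_X$ and $\gamma_j$ are formed with $f$ in place of $g$. Take an open box of generic odds around $\lambda^0$. Let $\Omega_m$ consist of its points that differ from $\lambda^0$ in at most $m$ coordinates. By multilinearity, for $m\ge1$,
$$A_X=0\text{ on }\Omega_m\quad\Longrightarrow\quad A_{X\cap G}=0\text{ on }\Omega_{m-1}\text{ for every half }G.\tag{4}$$

*Separating the poles.* If $j$ varies on $X$, then
$$E_Xf=E_{X_j^1}f-\gamma_j(X)\frac{\rho_j(X)}{\lambda_j+\rho_j(X)}.\tag{5}$$
The right side depends on $\lambda_j$ only where shown. If $j$ is constant on $X$, then $E_Xf$ does not depend on $\lambda_j$.

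Start at a point of $\Omega_3$ and regard (3) as an identity in $\lambda_j$. By (G1), different factors give different poles. In particular, the pole of $E_Tf'$ differs from all the others, since the block of $T$ contains every coordinate. Comparing residues gives
$$\sum_{F\in I(R)}\alpha_F\gamma_j(F)=0\quad\text{on }\Omega_3\tag{6}$$
whenever $R$ is a factor of a half and its block contains $j$.

*Normalizing on $F_*$.* Take $F_*$ from Lemma 3. By (6), every $\gamma_j(F_*)$ vanishes on $\Omega_3$. By (5), so does the gradient of $E_{F_*}f$. Since $\Omega_3$ is star-shaped about $\lambda^0$, the function $E_{F_*}f$ is constant on it.

Subtract this constant from $f$. This affects neither (6) nor the conclusion. Now $A_{F_*}=0$ on $\Omega_3$, and so $A_{F_*\cap G}=0$ on $\Omega_2$ for every half $G$.

From now on let $j$ be a coordinate defining $F_*$, and let $R$ be a factor of a half whose block contains $j$. For $G\in I(R)$ we have $\gamma_j(G)=\pm A_G/W_{G\setminus F_*}$ on $\Omega_2$. Both the sign and the ratio $W_{G\setminus F_*}/W_G$ are the same for all $G\in I(R)$. Hence (6) gives
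$$\sum_{G\in I(R)}\alpha_G\frac{A_G}{W_G}=0\quad\text{on }\Omega_2.\tag{7}$$

*Showing that $A_T=0$ on $\Omega_1$.* Suppose that $A_T(\lambda)\ne0$ for some $\lambda\in\Omega_1$. Call a half $G$ *null* if $A_{G\cap H}(\lambda)=0$ for every half $H$, including $H=G$.

Since $|T|\ge3$, there is a pair of complementary halves other than $F_*,F_*^c$. One of them has $A_G(\lambda)\ne0$. It meets $F_*$ by Lemma 3, and it is not contained in $F_*$ because $A_{F_*\cap G}(\lambda)=0$. So there is a non-null half on which $j$ varies. Among all such halves, choose one whose block containing $j$ is largest, and let $R$ be the corresponding factor.

If this half $G$ is the only member of $I(R)$, then (7) gives $A_G=0$ on $\Omega_2$. By (4), $G$ is null, a contradiction. So $I(R)$ has at least two members. We claim that $A_G(\lambda)=A_T(\lambda)$ for every $G\in I(R)$.

- Suppose that $G$ fails to contain some other member. By Lemma 3, $G^c$ has a strictly larger block containing $j$. Hence $G^c$ is null, and $A_{G^c}(\lambda)=0$.
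- Suppose that $G$ contains every other member, and let $H$ be one of them. The first case shows that $H^c$ is null. Since $G^c=G^c\cap H^c$, again $A_{G^c}(\lambda)=0$.

This proves the claim. Equation (7) now reads $A_T\sum_{G\in I(R)}\alpha_G/W_G=0$ at $\lambda$, which contradicts (G2).

Thus $A_T=0$ on $\Omega_1$. By (4), $A_F(\lambda^0)=0$ for every half $F$, and the lemma follows. ∎

### 6.3. Upper bound

**Data attached to two sections.** Let $S'\subseteq S$ be sections with $|S'|\ge2$. Let $U$ be the linear span of the differences of points of $S'$.

Starting from $S$, repeatedly take a coordinate that is constant on $S'$ but still varies on the current set, and fix it at its value on $S'$. Each step lowers the dimension. The process ends with a section $X$ such that $S'\subseteq X\subseteq S$ and the same coordinates vary on $X$ and on $S'$. Fix $v\in U$ that is nonzero in all these coordinates.

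For each factor $T$ of $X$ with at least three points, and each half $F$ of $T$, put
$$\alpha_F=\sum_{(i,a):\,T_i^a=F}(2a-1)v_i .$$
If $T_i^a=T_j^{a'}$, then $(2a-1)x_i-(2a'-1)x_j$ is constant on $X$. All terms in the sum are therefore equal, and $\alpha_F\ne0$.

None of these data depends on a security. Over all pairs of sections, (G1) and (G2) give $2^{O(N^2)}$ conditions. By Lemma 4, each is the nonvanishing of a nonzero polynomial of degree $O(N^2)$. Their product has degree $2^{O(N^2)}$. Hence some vector $\kappa$ of positive integers of size $2^{O(N^2)}$ is generic for all these $(T,\alpha)$ at once.

**The prior.** Let $e\in\mathcal E$, let $J$ be a set of at most four coordinates, and let $\varepsilon,\zeta\in\{0,\pm1\}^N$ have at most $k$ nonzero entries in total. Consider the family of odds
$$\lambda_i=\kappa_i\,L^{e_i+3N^2\zeta_i}\,s^{\varepsilon_i}\,\tau_i,\qquad \tau_i=1\text{ for }i\notin J,\tag{8}$$
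with positive parameters $L$, $s$ and $(\tau_i)_{i\in J}$. The number of pairs $(\varepsilon,\zeta)$ is at most
$$\sum_{l\le k}\frac{(4N)^l}{l!}\le(4r)^{N/r}\sum_{l\ge0}\frac{(N/r)^l}{l!}\le(11r)^{N/r}.$$

A polynomial of degree at most $2N$ in each variable restricts on (8) to a Laurent polynomial in at most six parameters, with exponents of size $N^{O(1)}$. It vanishes identically if it vanishes on a positive integer grid of suitable side $N^{O(1)}$.

Apply Lemma 1 to all these grid points of all the families, with $D=2N$ and $H=2N\cdot2^{2N^2}$. There are $N^{O(1)}(11r)^{N/r}$ points, and their numerators and denominators have $N^{O(1)}$ digits. We obtain a prior with odds $\lambda^*$ and at most $N^C(11r)^{N/r}$ digits.

Suppose that this prior is not $r$-universal. Then some $g$ is nonconstant on some $S^r(x)$, which has dimension at least one. One of the first $r$ steps therefore passes from a section $S$ to a section $S'$ with
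$$\dim S-\dim S'\le k.$$
Take $U$, $X$ and $v$ as above. Then $g$ is nonconstant on $S'$, and hence on $X$. We derive a contradiction in three steps.

**Step 1: passing from $S$ to $X$.** If $u$ is a difference of two points of $S'$, then (1) gives $\sum_iu_i\gamma_i(S)=0$ at $\lambda^*$. Clear the at most $2N$ denominators $W_{S_i^a}$. The resulting polynomial satisfies the bounds $D$ and $H$. So the equation holds identically on every family (8). By linearity, this is true for all $u\in U$.

Put $\varepsilon_i=1$ for the coordinates fixed at $1$ in the construction of $X$, put $\varepsilon_i=-1$ for those fixed at $0$, and put $\varepsilon_i=0$ elsewhere. This uses at most $\dim S-\dim X$ nonzero entries. If $u_i\ne0$, then $i$ varies on $X$, and as $s\to\infty$ the conditional law on $S_i^a$ tends to that on $X_i^a$.

Let $k'=\dim X-\dim S'$, and let $\zeta$ have at most $k'$ nonzero entries. We conclude that
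$$\sum_iu_i\gamma_i(X)=0\qquad(u\in U)\tag{9}$$
at all odds that differ in at most four coordinates from
$$\lambda(L)=\big(\kappa_iL^{e_i+3N^2\zeta_i}\big)_i .$$

**Step 2: factors with at least three points.** Let $T$ be such a factor of $X$, with block $Y$. Along $\lambda(L)$, each expression in (G1) and (G2) is a rational function of $L$ that is nonzero at $L=1$. So $\lambda(L)$ is generic for all large $L$.

Fix such an $L$, and hold the odds outside $Y$ at their values in $\lambda(L)$. For $y\in T$, put $X_y=\{x\in X:x|_Y=y\}$ and
$$f(y)=E_{X_y}\,g,\qquad f'(y)=\sum_{i\notin Y}v_i\gamma_i(X_y).$$
Conditional on $X$, the coordinates in $Y$ are independent of the others. So $f$ and $f'$ do not depend on the odds in $Y$, and (9) with $u=v$ is exactly (3). Lemma 5 gives
$$\gamma_i(X)=0\quad\text{at }\lambda(L),\text{ for all }i\in Y.\tag{10}$$

**Step 3: factors with two points.** Let there be $m\ge0$ such factors. On each of their blocks, a vector $u\in U$ is a multiple of the difference of the two points. Recording these multiples maps $U$ onto a subspace of $\mathbb R^m$ of codimension at most $k'$. Hence the multiples can be prescribed freely on some set of at least $m-k'$ factors.

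Choose $e\in\mathcal E$ that isolates $X$, with maximizer $x^*$. On the freely prescribed factors we can arrange that
$$u_i(1-2x_i^*)>0\quad\text{for every }i\text{ in the block}.\tag{11}$$
Adding a suitable small multiple of $v$ makes $u$ nonzero on the remaining two-point factors as well.

There are at most $k'$ two-point factors on which (11) fails. In each of them choose one coordinate $i$ and put $\zeta_i=1-2x_i^*$. Put $\zeta_i=0$ elsewhere. Since $\sum_ie_i\le2N^2$, replacing $e$ by $e+3N^2\zeta$ switches the maximizing point in exactly these factors. The new vector still isolates $X$. Denote its maximizer again by $x^*$. Now (11) holds on every two-point factor.

Put $\omega_i=|u_i|$ on the two-point factors and $\omega_i=1$ on the other factors. For this $e$ and $\zeta$, equations (9) and (10) give
$$\sum_i\omega_i(1-2x_i^*)\gamma_i(X)=0$$
at $\lambda(L)$ for all large $L$. But $\mathcal P(x\ne x^*\mid X)\to0$ as $L\to\infty$, and $g$ is not constant on $X$. This contradicts Lemma 2 and completes the proof of Proposition 3. ∎

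## 7. Discussion

A common bias lets the market price every parity security [6], but for $N\ge4$ it cannot serve all securities. Proposition 2 shows that small individual adjustments of that bias, with polynomially many digits, are enough. The proof never enumerates the $2^{2^N}$ securities. It enumerates only the $2^{O(N^2)}$ possible public information sets, because Lemma 2 handles all securities on a given set at once.

The exponents in Proposition 3 differ by the factor $\log_2(11r)$, and we have not closed this gap for general $r$. It arises because the test priors must allow for every possible location of the $k$ coordinates on which $\varepsilon$ and $\zeta$ are nonzero.

The short prior is also not explicit, since the list $\mathcal E$ is chosen at random. With $N^2+N+t$ random vectors, the construction of Proposition 2 succeeds with probability at least $1-2^{-t}$. We do not know a deterministic polynomial-time construction.

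Finally, all three propositions assume exact prices and exact Bayesian updating. They concern the precision of the prior and give no guarantee when prices are rounded.
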